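# In the Worst Case, a Learned Reward Is No Better Than a Learned Policy: Near-Minimax Rates for Tabular Offline Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline inverse reinforcement learning (IRL) returns a reward, in the hope that optimizing it later in the real environment will make up for what the offline data left unknown. We show that in the worst case this gains at most logarithmic factors over returning a policy. Consider an episodic MDP with $S$ states, $A$ actions, horizon $H$, returns in $[0,1]$ and an optimal deterministic expert. For each step, the learner has $N\ge S$ independent expert transitions and $M$ diverse transitions that cover every policy with coefficient $C\ge 3A$. Put $\varepsilon_E=\min\{1,SH/N\}$ and $\varepsilon_B=SHC/M$. Over all rewards bounded by $1/H$ per step, the minimax return gap of a learned reward, optimized exactly under the true dynamics, is

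$$S/N+\min\{\varepsilon_E,\sqrt{\varepsilon_E\varepsilon_B}\}$$

up to logarithmic factors. A policy computed entirely offline attains the same rate. The second term remains even if the true reward is known to be one of two candidates and the learned reward may depend on the whole trajectory. For two candidates, a gap of $O(1/N)$ is attainable if the true dynamics are instead available during reward learning. The obstacle is that the options an expert declined are seen only through noise, and pooling across states barely reduces this noise.

## 1 Introduction

A standard argument for IRL is that a reward describes a task more compactly than a policy and generalizes better (Ng & Russell, 2000). The argument is especially appealing offline. A policy learned offline must commit to actions in states whose dynamics are poorly known. A reward can leave those choices to a later stage of reinforcement learning in the real environment.

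Yue et al. (2023) identify the main threat to this plan as the *reward extrapolation error*: the learned reward may mislead the agent away from the demonstrations. Their algorithm, CLARE, learns a conservative reward from expert data and lower-quality diverse data. They test it by training a new agent on that reward in the real environment. Their theory, however, bounds the return gap of a policy through its occupancy in the estimated model. It does not cover this second stage. This paper asks: "How good can a reward learned offline be once it is optimized in the true environment, and can it beat every policy learned from the same data?"

There is good reason to expect that it can. If the reward is known, the second stage has zero error however little data there is. If the reward is one of two candidates, only one bit is missing, and every demonstrated state seems to carry evidence about that bit.

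We prove that this single bit can already cost as much as learning a policy. Let $\Phi\doteq\min\{\varepsilon_E,\sqrt{\varepsilon_E\varepsilon_B}\}$. The table gives worst-case return gaps up to logarithmic factors. It assumes an optimal deterministic expert, independent transition samples, coverage of all policies with $C\ge3A$, and $N\ge S$.

| Reward class | Reward learned offline, optimized in the true MDP | Policy learned offline | True dynamics known during learning |
|---|---|---|---|
| Hardest pair of rewards | between $\Phi$ and $\Phi+1/N$ | between $\Phi$ and $\Phi+1/N$ | at most $1/N$ |
| All bounded rewards | $\Phi+S/N$ | $\Phi+S/N$ | $S/N$ |

The main result is the lower bound for learned rewards. It allows unbounded and history-dependent rewards, as well as entropy regularization. For large reward classes it also survives an oracle that picks the best of exponentially many learned rewards.

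The proof treats reward inference as an errors-in-variables problem. An expert may decline a goal because it likes the goal less, or because the route there is slightly riskier. We construct two distributions of risks with matching moments, so that these explanations produce almost the same data. The true dynamics would separate them, but a planner that holds only the learned reward cannot use that evidence.

For the matching upper bound we give a conservative min-max procedure that outputs a policy. It is a statistical construction, and we make no claim about its running time.

## 2 Preliminaries

**Episodic MDP.** There are $H$ steps, $S$ states per step, $A$ actions, a fixed initial state $s_1$, and transition kernels $T_h$. Let $\mathcal R_{\rm all}$ be the set of rewards with $r_h(s,a)\in[0,1/H]$. We write $\rho_h^\pi$ for the law of $(s_h,a_h)$ under $\pi$, and $J_r(\pi)\doteq\sum_h\langle\rho_h^\pi,r_h\rangle$. To compare with results that use per-step rewards in $[0,1]$, multiply our gaps by $H$.

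Throughout, $S\ge5$, $A\ge2$, $H\ge4$, $N\ge2$ and $M\ge1$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

**Offline IRL.** The true reward $r^*$ lies in a known class $\mathcal R\subseteq\mathcal R_{\rm all}$. The expert $\pi^E$ is a deterministic Markov policy that maximizes $J_{r^*}$. For each step $h$:

- the expert dataset $\mathcal D_E$ has $N$ tuples $(s,a,s')$ with $(s,a)\sim\rho_h^E\doteq\rho_h^{\pi^E}$;
- the diverse dataset $\mathcal D_B$ has $M$ tuples with $(s,a)\sim\rho_h^B$.

All tuples are independent, $s'\sim T_h(\cdot|s,a)$ for $h<H$, and no rewards are observed. The distribution $\rho_h^B$ need not be the occupancy of a policy. We assume *full coverage*:

$$\rho_h^\pi(s,a)\le C\rho_h^B(s,a)\quad\text{for all }\pi,h,s,a.\tag{1}$$

This forces $C\ge A$. It is a favorable case for reward learning, because the diverse data also cover the alternatives that the expert declined. Our lower bounds therefore remain valid when only the expert is covered.

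**Reward learners and policy learners.** Let $\mathrm{Gap}(\pi)\doteq J_{r^*}(\pi^E)-J_{r^*}(\pi)$. Both kinds of learner may be randomized.

A *policy learner* maps the data to a deterministic Markov policy. This includes stochastic Markov policies, which are mixtures of deterministic ones.

A *reward learner* maps the data to a real-valued function $\hat r$ of the trajectory and a weight $\alpha\ge0$. The deployed policy $\pi_{\hat r}$ maximizes $\mathbb E^\pi[\hat r]$ plus $\alpha$ times the causal entropy, **under the true dynamics**. It is computed by backward induction over histories, with ties broken by a fixed order of the actions. We take $\mathrm{Gap}(\pi_{\hat r})$ as the reward extrapolation error.

Let $\mathfrak E_{\rm rew}(\mathcal R)$ and $\mathfrak E_{\rm pol}(\mathcal R)$ be the minimax expected gaps of the two kinds of learner. The worst case is over all $(T,r^*,\pi^E,\rho^B)$ as above. A deterministic policy $\pi$ is recovered by optimizing the reward $\sum_h\mathbf 1[a_h=\pi_h(s_h)]/H$, so

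$$\mathfrak E_{\rm rew}(\mathcal R)\le\mathfrak E_{\rm pol}(\mathcal R).\tag{2}$$

Our question is how loose (2) can be. The answer uses

$$\varepsilon_E\doteq\min\Big\{1,\frac{SH}N\Big\},\qquad \varepsilon_B\doteq\frac{SHC}M,\qquad \Phi\doteq\min\{\varepsilon_E,\sqrt{\varepsilon_E\varepsilon_B}\}.$$

Here $\varepsilon_E$ is the worst-case rate of behavior cloning (Rajaraman et al., 2020).

## 3 CORE: conservative regret minimization

CORE is the policy learner against which we compare learned rewards. It does not select one reward. It seeks small regret under every reward that explains the demonstrations well.

***(I) Restricted model.*** At each step, take two disjoint sets of $N'\doteq\lfloor N/2\rfloor$ expert tuples. Call $(h,s)$ *demonstrated* if $s$ is the starting state of a step-$h$ tuple in the first set. At such a state only the demonstrated action is *allowed*. Elsewhere all actions are allowed. Let $\Pi$ be the set of deterministic Markov policies that use only allowed actions, and note that $\pi^E\in\Pi$.

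Let $\widehat T$ be the empirical kernel of $\mathcal D_B$, with an arbitrary distribution at unsampled pairs.

***(II) Reward scoring.*** For a reward $r$, let $\widehat V^r$ and $\widehat Q^r$ be the optimal value functions under $\widehat T$ with allowed actions. Let $\widehat V^{r,\pi}$ be the value function of $\pi$ under $\widehat T$. Define

$$\Delta_h^r(s,a)\doteq\widehat V_h^r(s)-\widehat Q_h^r(s,a),\qquad G_r(\pi)\doteq\widehat V_1^r(s_1)-\widehat V_1^{r,\pi}(s_1).$$

With $\tilde\rho_h^E$ the empirical distribution of the second set, the loss of $r$ is

$$L(r)\doteq\sum_h\langle\tilde\rho_h^E,\Delta_h^r\rangle .$$

***(III) Conservative policy selection.*** Choose a distribution $\hat p$ on $\Pi$ that solves

$$\min_p\ \sup_{r\in\mathcal R}\ \big\{\mathbb E_{\pi\sim p}[G_r(\pi)]-12L(r)\big\},\tag{3}$$

and output $\hat\pi\sim\hat p$. The procedure has no conservatism level to tune and does not use $C$.

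## 4 Theoretical analysis

We first bound what any learned reward can achieve, and then show that CORE matches this bound. All proofs are in Appendix A.

### 4.1 The limits of a learned reward

**Theorem 4.1.** *Let $C\ge3A$, and let $k$ be an integer with $1\le k\le(S-2)/3$. There is a class $\mathcal R_k$ of $2^k$ rewards, depending on $(S,A,H,C,N,M)$, with the following property. Suppose a learner knows $\mathcal R_k$ and outputs rewards $\hat r_1,\dots,\hat r_\Lambda$, each with its own entropy weight, where $1\le\Lambda\le e^{k/200}$. Then on some instance satisfying (1),*

$$\mathbb E\Big[\min_{i\le\Lambda}\mathrm{Gap}(\pi_{\hat r_i})\Big]\gtrsim\frac{\Phi}{\log^2(SH)}.$$

*If $A\ge2(4SH)^4$, the right-hand side can be replaced by $\min\{\varepsilon_E,\sqrt{\varepsilon_E\varepsilon_B\log A}\}$. Both bounds also hold when $\mathcal D_E$ consists of $N$ complete trajectories.*

***Remarks.*** The case $k=\Lambda=1$ concerns two candidate rewards and one learned reward. It applies to an episodic version of CLARE with any pointwise weights and any reward regularizer. The case $k\approx S/3$ shows that choosing hyperparameters by evaluation in the real environment does not remove the error, unless exponentially many settings are tried.

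For $k=1$, the hard instance has two goals, and the expert prefers one by a margin $\eta$. Each of about $SH$ rare states offers a risky route to each goal. The diverse data try each action there about $m\approx\varepsilon_E/\varepsilon_B$ times.

One might expect pooling over these states to detect a margin as small as $(mSH)^{-1/2}$. The proof shows that, up to logarithms, a margin of $\min\{1,m^{-1/2}\}$ already escapes detection. This is the noise level of a single state, which also limits a policy learned offline.

The proof uses only one property of planning: the action chosen at a state depends on the true dynamics only downstream of that state. When the two routes are equally safe, those dynamics say nothing about the expert's preference. The evidence lies at other states, where the expert was observed.

### 4.2 Matching the limits with a policy

Let $\iota\doteq\log(3A(M+1))$ and $d_{\mathcal R}\doteq\min\{S\log^2H,\ \log(1+|\mathcal R|)\}$.

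**Theorem 4.2.** *For every $\mathcal R\subseteq\mathcal R_{\rm all}$ and every instance of Section 2, CORE satisfies*

$$\mathbb E[\mathrm{Gap}(\hat\pi)]\lesssim\min\{\varepsilon_E,\sqrt{\varepsilon_E\varepsilon_B\iota}\}+\frac{d_{\mathcal R}}N.$$

*If CORE is run with $\widehat T=T$, then $\mathbb E[\mathrm{Gap}(\hat\pi)]\lesssim d_{\mathcal R}/N$ without any diverse data.*

***Remarks.*** The class $\mathcal R_{\rm all}$ has $SAH$ parameters, yet it costs only $S\log^2H$. Rewards accumulate slowly, so all action gaps are determined to accuracy $\delta$ by the value function at $O(1/\delta)$ steps. The product $\varepsilon_E\varepsilon_B$ appears because policies in $\Pi$ differ only after reaching an undemonstrated state.

Combining the two theorems answers the question of Section 1.

**Corollary 4.1.** *In the setting of Section 2 with $C\ge3A$,*

$$\min\Big\{1,\frac SN\Big\}+\frac{\Phi}{\log^2(SH)}\ \lesssim\ \mathfrak E_{\rm rew}(\mathcal R_{\rm all})\ \le\ \mathfrak E_{\rm pol}(\mathcal R_{\rm all})\ \lesssim\ \min\Big\{1,\frac SN\Big\}\log^2H+\Phi\sqrt\iota .$$

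*The lower bound $\min\{1,S/N\}$ holds even for learners that know $T$.*

***Remarks.*** Suppose $N\ge SH$ and ignore logarithms.

1. If $M\le CN$, then $\Phi=SH/N$. No learned reward improves on the worst-case rate of behavior cloning, despite exact planning in the true MDP.
2. The known-dynamics rate $S/N$ is reached exactly when $M$ is at least of order $CNH^2$. The threshold is the same for rewards and policies.
3. It matters when the true dynamics become available. For $M\le CN$, supplying them after reward learning is worse than supplying them during it. The factor is $H$ for $\mathcal R_{\rm all}$, and at least $SH$ for $\mathcal R_1$.

With many actions, even a logarithmic gain is ruled out. If $A\ge2(4SH)^4$ and $M$ is polynomial in $A$, the two theorems give $\mathfrak E_{\rm pol}(\mathcal R_1)=O(\mathfrak E_{\rm rew}(\mathcal R_1)+1/N)$.

## 5 Related work

**Offline IRL.** Yue et al. (2023) and Zeng et al. (2023) learn rewards conservatively in an estimated model. Metelli et al. (2023), Lazzati et al. (2024) and Zhao et al. (2024) study recovery of the set of rewards compatible with an expert. Komanduru & Honorio (2021) give a lower bound for recovering a reward that makes a given policy optimal. Hardness of these tasks does not imply Theorem 4.1, since our learner may return any reward whose optimizer performs well. Schlaginhaufen & Kamgarpour (2026) obtain fast rates for IRL, and Hao et al. (2026) analyze reward transfer to a new environment. We know of no earlier minimax comparison between learned rewards and learned policies.

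**Imitation learning.** In our normalization, Rajaraman et al. (2020) prove the rate $SH/N$ without knowledge of the dynamics, and the upper bound $S\sqrt H/N$ with it. Swamy et al. (2022) and Xu et al. (2023) extend the latter to function approximation and online interaction. Rajaraman et al. (2021) show that the factor $\sqrt H$ is necessary for general experts, and remove it for optimal experts in certain three- and four-state MDPs. Theorem 4.2 removes it, up to logarithms, in all tabular MDPs, but for independent tuples and not for their trajectory data. Chang et al. (2021) use diverse data that cover only the expert. Their tabular bound is a sum of two square-root terms, with no product structure.

**Techniques.** Lower bounds by moment matching are classical (Cai & Low, 2011). Our Chebyshev construction adapts that of Wu & Yang (2019), and the underlying one-sided estimation problem is close to that of Carpentier et al. (2021). Splitting the demonstrations and stopping at the first unseen state come from Rajaraman et al. (2020). Min-max formulations over rewards appear in Syed & Schapire (2007) and Rajaraman et al. (2021), and scoring a reward by the expert's suboptimality appears in Ratliff et al. (2006). The total-variance argument follows Azar et al. (2013).

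## 6 Conclusion

For tabular offline IRL with an optimal deterministic expert and full coverage, we determined the minimax reward extrapolation error up to logarithmic factors. It equals the minimax gap of offline policy learning. The part caused by unknown dynamics is already present with two candidate rewards.

These are worst-case statements, and a learned reward can still be better on a particular instance. The lower bound does not cover objectives that are not expectations of a trajectory reward, such as occupancy divergences. Nor does it cover methods that keep updating the reward online. We have not treated discounted stationary MDPs or soft-optimal experts, and our upper bound needs coverage of all policies.

## A Proofs

### A.1 Proof of Theorem 4.1

Set

$$w\doteq\frac{\varepsilon_E}{8SH}=\min\Big\{\frac1{8SH},\frac1{8N}\Big\},\qquad m\doteq\frac{Mw}C=\frac{\varepsilon_E}{8\varepsilon_B},\qquad K\doteq\lfloor A/2\rfloor .$$

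A *route* is a vector $y\in[0,1/2]^K$ of success probabilities. An *observation* of a route consists of counts $n_1,\dots,n_K$, together with $n_i$ independent Bernoulli$(y_i)$ draws for each $i$. The counts are independent of $y$, and each has marginal law $\mathrm{Bin}(M,m/M)$.

**Lemma A.1.** *There are $\eta\in(0,1/4]$ and finitely supported laws $\nu,\mu_0,\mu_1$ on routes such that:*

1. *$\max_iy_i=1/2$ under $\nu$, $\max_iy_i\le1/2-\eta$ under $\mu_1$, and $\mu_0\ge\frac23\nu$.*
2. *The laws of an observation under $\mu_0$ and under $\mu_1$ are within total variation $1/(8SH)$.*
3. *$\eta\gtrsim\min\{1,m^{-1/2}\}/\log^2(SH)$. If $A\ge2(4SH)^4$, one can take $\eta\gtrsim\min\{1,\sqrt{(\log A)/m}\}$.*

*Proof.* Let

$$d=\lceil\log(8SH)\rceil,\qquad x=\min\Big\{\frac12,\sqrt{\frac d{100m}}\Big\},\qquad \eta=\frac x{(2d+1)^2}.$$

For $j=0,\dots,d$, take the nodes $t_j=\frac{x+\eta}2-\frac{x-\eta}2\cos(j\pi/d)$, which increase from $\eta$ to $x$. Lagrange interpolation gives $f(0)=\sum_j\ell_jf(t_j)$ for every polynomial $f$ of degree at most $d$. Here $\ell_j=\prod_{i\ne j}t_i/(t_i-t_j)$ has sign $(-1)^j$.

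Apply this to $f(t)=P_d\big(\frac{x+\eta-2t}{x-\eta}\big)$, where $P_d$ is the Chebyshev polynomial, so that $f(t_j)=(-1)^j$. With $v=1+1/d$ we have $\frac{x+\eta}{x-\eta}=\frac12(v+v^{-1})$. Hence

$$\sum_j|\ell_j|=f(0)=\tfrac12(v^d+v^{-d})<2.$$

Since $\sum_j\ell_j=1$, the positive parts sum to some $B<3/2$. Define

$$X_0\sim\frac1B\Big(\delta_0+\sum_j(-\ell_j)_+\delta_{t_j}\Big),\qquad X_1\sim\frac1B\sum_j(\ell_j)_+\delta_{t_j}.$$

These variables lie in $[0,x]$ and have equal moments up to order $d$. Moreover $\Pr(X_0=0)>2/3$ and $X_1\ge\eta$. Let $\mu_i$ be the law of $(1/2-X_i,0,\dots,0)$, and let $\nu$ be the point mass at $(1/2,0,\dots,0)$. Item 1 and the first part of item 3 follow.

For item 2, encode the $n_1$ draws as signs $\omega_i$. Given $X$, their density with respect to uniform signs is $\prod_i(1-2X\omega_i)$. Expanding the product, Parseval's identity and Cauchy–Schwarz give, conditionally on $n_1$,

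$$(2D_{\rm TV})^2\le\sum_{j>d}\binom{n_1}j(2x)^{2j}.$$

We have $\mathbb E\binom{n_1}j\le m^j/j!$ and $4mx^2\le d/25$. So the expectation of the sum is at most $\sum_{j>d}(e/25)^j\le e^{-2d}$. Thus $\mathbb E D_{\rm TV}\le e^{-d}\le1/(8SH)$.

Now suppose $A\ge2(4SH)^4$, and take instead $\eta=\min\{1/4,\sqrt{(\log K)/(12m)}\}$. Under $\mu_1$, all coordinates equal $1/2-\eta$. Under $\nu=\mu_0$, one uniformly chosen coordinate is raised to $1/2$. For a single draw, the $\chi^2$-divergence of Bernoulli$(1/2)$ from Bernoulli$(1/2-\eta)$ is at most $6\eta^2$. The $\chi^2$-divergence between the two observations is therefore at most

$$K^{-2}\sum_i\mathbb E(1+6\eta^2)^{n_i}\le K^{-1}e^{6m\eta^2}\le K^{-1/2}.$$

Hence $D_{\rm TV}\le\frac12K^{-1/4}\le1/(8SH)$. ∎

**The MDP.** There is a source $o=s_1$, an absorbing state $\bot$, and absorbing goals $g_{j,+},g_{j,-}$ for $j\le k$. Each step $2,\dots,\lfloor H/2\rfloor$ also has $k\lfloor(S-2)/(3k)\rfloor$ *decision states*, divided equally among $k$ groups. This uses at most $S$ states per step. The total number $Z$ of decision states satisfies $SH/50\le Z\le SH$.

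At $o$, one action *continues* and all others lead to $\bot$. Continuing at step 1 leads to each goal with probability $1/(4k)$. Apart from that, continuing leads to a decision state of the next step or back to $o$. The probabilities are chosen so that a policy that always continues visits each decision state with probability exactly $w$. This is possible because $Zw\le1/8$.

A decision state in group $j$ has two routes $y^+$ and $y^-$. Action $(\sigma,i)$ leads to $g_{j,\sigma}$ with probability $y_i^\sigma$, and otherwise to $\bot$. If $A$ is odd, the spare action leads to $\bot$.

For $\xi\in\{+,-\}^k$, the reward $r_\xi$ pays $1/H$ at each $g_{j,\xi_j}$, pays $(1-\eta)/H$ at each $g_{j,-\xi_j}$, and pays zero elsewhere. These rewards form $\mathcal R_k$.

**The diverse data.** At step 1, let $\rho^B_1$ be uniform over the actions at $o$. At later steps, give each action mass $w/C$ at each decision state, $1/(2kC)$ at each goal, and $1/(2C)$ at $o$. Since $C\ge3A$, at least $1/3$ of the mass remains, and we spread it uniformly over the actions at $\bot$.

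After step 1, every policy has occupancy at most $w$ at a decision state, $1/(2k)$ at a goal, and $1/2$ at $o$. So (1) holds for every choice of routes.

**The prior.** Draw $\xi$ uniformly. Then, independently for each decision state $z$, with $j$ its group:

- Draw a uniform label $c_z\in\{+,-\}$.
- Draw the *taken* route $y^{c_z}$ from $\nu$.
- Draw the *declined* route $y^{-c_z}$ from $\mu_0$ if $c_z=\xi_j$, and from $\mu_1$ otherwise.

The expert continues at $o$, plays a fixed action at absorbing states, and plays the best action of the taken route at $z$.

This policy is optimal. Up to a common factor, the best actions of the taken and declined routes have the following values. If $c_z=\xi_j$, they are $1/2$ and at most $(1-\eta)/2$. Otherwise they are $(1-\eta)/2$ and at most $1/2-\eta$.

Write $\mu_0=\frac23\nu+\frac13\mu'$. Call $z$ *tied* if $c_z=\xi_j$ and its declined route was drawn from the component $\nu$. This event has probability $1/3$ and is independent of $\xi$.

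**Step 1: a reward yields a guess at each decision state.** Only one history leads to a given decision state $z$, and all successors of $z$ are absorbing. By backward induction, the action distribution of $\pi_{\hat r_i}$ at $z$ therefore depends only on the data, the learner's random seed, and the two routes at $z$. Let $u_{i,z}$ be the probability that it gives to actions on side $\xi_j$, and put

$$F_{ij}\doteq\sum_{z\in\text{group }j}\mathbf 1[z\text{ tied}]\,(1-u_{i,z})\ \in[0,Z/k].$$

At least $H/2$ steps follow each decision state. So at a tied state, every action not on side $\xi_j$ loses at least $\eta/4$. No policy reaches $z$ with probability above $w$, and rewards are nonnegative. Hence

$$\mathrm{Gap}(\pi_{\hat r_i})\ge\frac{w\eta}4\sum_jF_{ij}.\tag{4}$$

**Step 2: each guess is often wrong.** Fix $z$ in group $j$ and condition on $z$ being tied. We compare the cases $\xi_j=+$ and $\xi_j=-$. The following variables have the same joint law in both cases, so we couple them to be equal:

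- the two routes at $z$, which are independent draws from $\nu$;
- the labels and taken routes at all other decision states;
- all parameters of the other groups.

Given these variables, the two datasets are independent.

The laws of $\mathcal D_B$ differ only through the declined routes at the other states of group $j$, where $\mu_0$ and $\mu_1$ are exchanged. Given the counts, the observations of these routes are independent. By Lemma A.1, the total variation is at most $Z/(8SH)\le1/8$.

The laws of $\mathcal D_E$ differ only through the label $c_z$. At the step of $z$, this matters only if a tuple starts at $z$, which has probability at most $Nw\le1/8$. At each later step, mass $w/2$ moves between two goals, each of mass at least $1/(4k)$. The $\chi^2$-divergence per tuple is at most $2kw^2$, so the total KL divergence is at most $2kNHw^2\le1/96$. By Pinsker's inequality, these steps add at most $1/8$ in total variation.

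If $\mathcal D_E$ consists of trajectories, the two versions can be coupled to agree unless a trajectory visits $z$. This has probability at most $1/8$.

In either case, the data and the routes at $z$ have joint laws within total variation $3/8$. Given that $z$ is tied, any guess of $\xi_j$ based on them is wrong with probability at least $5/16$. So every rule of the form in Step 1 satisfies

$$\mathbb E[F_{ij}]\ge\frac Zk\cdot\frac13\cdot\frac5{16}\ge\frac Z{10k}.\tag{5}$$

**Step 3: a list does not help.** The prior is a product over groups. The probability of each observed tuple or trajectory depends on the parameters of at most one group. In particular, the expert's occupancy of $\bot$ is fixed, because its action at a decision state always succeeds with probability $1/2$. The posterior is therefore also a product over groups.

Condition on the data and the seed. For each $i$, the variables $F_{i1},\dots,F_{ik}$ are then independent. Let $b_j$ be the least posterior mean of $F_{ij}$ over all rules that guess $\xi_j$ from $z$ and its routes. The minimizing rule has the form in Step 1, so (5) gives $\mathbb E b_j\ge Z/(10k)$.

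Hoeffding's lemma and the usual bound on the maximum of $\Lambda$ sub-Gaussian variables give

$$\mathbb E\min_i\sum_jF_{ij}\ \ge\ \frac Z{10}-\frac Zk\sqrt{\frac{k\log\Lambda}2}\ \ge\ \frac Z{20}.$$

By (4), the Bayes risk is at least $Zw\eta/80\gtrsim\varepsilon_E\eta$. Substituting item 3 of Lemma A.1 and $m=\varepsilon_E/(8\varepsilon_B)$ proves both bounds. ∎

### A.2 Proof of Theorem 4.2

We use three lemmas. The first two control the estimated model, and the third controls the reward loss.

For $\lambda\in(0,1]$ and $f\in[0,1]^S$, let $\mathrm{Var}_hf(s,a)$ be the variance of $f$ under $T_h(\cdot|s,a)$. Define

$$Y_h^f\doteq\big(|(\widehat T_h-T_h)f|-\lambda\mathrm{Var}_hf\big)_+,\qquad \Gamma_\lambda\doteq C\sum_{h<H}\sup_{f,\sigma}\sum_s(\rho_h^BY_h^f)(s,\sigma(s)),$$

where $\sigma$ ranges over maps from states to actions.

**Lemma A.2.** $\mathbb E\Gamma_\lambda\le8\varepsilon_B\iota/\lambda$.

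*Proof.* Fix $h$ and condition on the counts $n(s,a)$ in $\mathcal D_B$. For fixed $f$, the inequality $e^t\le1+t+t^2$ on $[-1,1]$ and Chernoff's method give $\Pr(\lambda nY_h^f>t)\le2e^{-t}$ at each pair. Hence $\mathbb E\exp(\lambda nY_h^f/2)\le3$, also when $n=0$.

Different pairs are conditionally independent. Restrict $f$ to the grid $\{0,1/M,\dots,1\}^S$, so that there are $A^S(M+1)^S$ choices of $(f,\sigma)$. Jensen's inequality gives

$$\mathbb E\max_{f,\sigma}\sum_s(nY_h^f)(s,\sigma(s))\le2S\iota/\lambda.$$

Since $Y_h^f\le1$, we have $M\rho_h^BY_h^f\le2nY_h^f+(M\rho_h^B-2n)_+$. Each count is binomial, so $\mathbb E\exp((M\rho_h^B-2n)/2)\le1$. Thus for each $s$,

$$\mathbb E\max_a(M\rho_h^B-2n)_+(s,a)\le2\log(A+1).$$

Finally, rounding a general $f$ down to the grid changes $Y_h^f$ by at most $2/M$. So $M$ times the supremum at step $h$ has expectation at most $4S\iota/\lambda+2S\log(A+1)+2\le8S\iota/\lambda$. Multiply by $C/M$ and sum over $h$. ∎

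**Lemma A.3.** *Fix the data. Let $\pi$ be a deterministic Markov policy, $\tau\in\{1,\dots,H+1\}$ a stopping time, and $\lambda\le1/4$. Suppose that $W_h\in[0,1]^S$, $W_{H+1}=0$, $c_h\ge0$, and*

$$W_h(s)=c_h(s)+\widehat T_hW_{h+1}(s,\pi_h(s)).$$

*Put $\bar c\doteq\mathbb E^\pi\sum_{h\ge\tau}c_h(s_h)$, where $\mathbb E^\pi$ is taken under the true dynamics. Then*

$$\big|\mathbb E^\pi W_\tau(s_\tau)-\bar c\big|\le4\lambda\bar c+2\Gamma_\lambda.$$

*Proof.* Let $\zeta_h=(\widehat T_h-T_h)W_{h+1}(s_h,a_h)$ and $\bar\zeta=\mathbb E^\pi\sum_{h\ge\tau}|\zeta_h|$. Along a trajectory, $W_h-T_hW_{h+1}=c_h+\zeta_h$. Telescoping shows that the left-hand side of the claim is at most $\bar\zeta$.

Shifting the index in the sum of squares gives

$$\mathbb E^\pi\sum_{h\ge\tau}\mathrm{Var}_hW_{h+1}\le\mathbb E^\pi\sum_{h\ge\tau}\big(W_h^2-(T_hW_{h+1})^2\big)\le2(\bar c+\bar\zeta).$$

By (1) and the definition of $\Gamma_\lambda$, it follows that $\bar\zeta\le2\lambda(\bar c+\bar\zeta)+\Gamma_\lambda$. Rearranging with $\lambda\le1/4$ proves the claim. ∎

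For $\pi\in\Pi$, define

$$g_r(\pi)\doteq\sum_h\langle\rho_h^\pi,\Delta_h^r\rangle,\qquad \Xi\doteq\sup_{r\in\mathcal R}\big(g_r(\pi^E)-8L(r)\big)_+ .$$

Let $U$ be the expert's expected number of visits to undemonstrated states. Since $p(1-p)^{N'}\le1/(eN')$ and $N'\ge N/3$,

$$\mathbb EU\le2SH/N.\tag{6}$$

**Lemma A.4.** $\mathbb E\Xi\lesssim d_{\mathcal R}/N$.

*Proof.* Condition on $\mathcal D_B$ and the first set of expert tuples. For a $[0,1]$-valued function $\phi=(\phi_h)$ on allowed pairs, write $P\phi=\sum_h\langle\rho_h^E,\phi_h\rangle$ and $\tilde P\phi=\sum_h\langle\tilde\rho_h^E,\phi_h\rangle$.

The tuples are independent and $e^{-t}\le1-t/2$ on $[0,1]$, so $\mathbb E\exp(N'(P\phi/2-\tilde P\phi))\le1$. Hence every finite family $\mathcal F$ satisfies

$$\mathbb E\max_{\phi\in\mathcal F}(P\phi-2\tilde P\phi)_+\le2\log(1+|\mathcal F|)/N'.\tag{7}$$

Taking $\mathcal F=\{\Delta^r:r\in\mathcal R\}$ gives the bound for finite classes. It remains to prove the bound $S\log^2H/N$.

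*Covering the action gaps.* Let $\delta$ range over the powers of two in $[2/H,1/8]$, and set $b=\lfloor\delta H/2\rfloor\ge\delta H/4$. Call the steps $H+1,H+1-b,H+1-2b,\dots$ *checkpoints*. At each checkpoint, round $\widehat V^r$ down to multiples of $\delta/2$.

For each $h$, start from the rounded values at the first checkpoint after $h$. Run the Bellman optimality recursion back to $h$, with kernel $\widehat T$, allowed actions and zero reward. Call the result $Q_h'$. At most $b$ rewards were dropped, so

$$0\le\widehat Q_h^r-Q_h'\le\delta/2+b/H\le\delta.$$

The action gaps $\Delta'$ of $Q'$ therefore satisfy $|\Delta^r-\Delta'|\le\delta$. There are at most $4/\delta$ checkpoints besides $H+1$. So as $r$ varies, $\Delta'$ takes at most $(1+2/\delta)^{4S/\delta}$ values.

Now $\mathbf 1[\Delta^r>4\delta]\le\mathbf 1[\Delta'>3\delta]\le\mathbf 1[\Delta^r>2\delta]$. Applying (7) to the middle indicators gives, for all $r$ simultaneously,

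$$P\mathbf 1[\Delta^r>4\delta]\le2\tilde P\mathbf 1[\Delta^r>2\delta]+\Xi_\delta,$$

where $\Xi_\delta\ge0$ and $\mathbb E\Xi_\delta\lesssim S\log H/(\delta N)$.

*Summing over scales.* Every $t\in[0,1]$ satisfies

$$t\le\frac{16}H\mathbf 1[t>0]+\sum_\delta4\delta\,\mathbf 1[t>4\delta],\qquad \sum_\delta4\delta\,\mathbf 1[t>2\delta]\le4t.$$

Both inequalities also hold when there are no scales. A demonstrated state has only one allowed action, so $\Delta^r$ vanishes there. Hence

$$g_r(\pi^E)\le\frac{16U}H+8L(r)+\sum_\delta4\delta\,\Xi_\delta.$$

There are $O(\log H)$ scales. Taking expectations and using (6) completes the proof. ∎

We now prove the theorem.

**Step 1: model regret and action gaps.** Let $\pi\in\Pi$ and $r\in\mathcal R$. Apply Lemma A.3 with $\tau=1$, $\lambda=1/8$, $W=\widehat V^r-\widehat V^{r,\pi}$ and $c_h(s)=\Delta_h^r(s,\pi_h(s))$. Writing $\Gamma=\Gamma_{1/8}$, we obtain

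$$G_r(\pi)\le\tfrac32g_r(\pi)+2\Gamma,\qquad g_r(\pi)\le2G_r(\pi)+4\Gamma.\tag{8}$$

By the first inequality, the point mass at $\pi^E$ has objective value at most $\frac32\Xi+2\Gamma$ in (3). Since $\hat p$ is a minimizer and $r^*\in\mathcal R$,

$$\mathbb E_{\pi\sim\hat p}G_{r^*}(\pi)\le12L(r^*)+\tfrac32\Xi+2\Gamma.\tag{9}$$

**Step 2: action gaps and true return.** From now on we omit the index $r^*$. Let $\tau$ be the first step at which the state is undemonstrated, with $\tau=H+1$ if there is none. All policies in $\Pi$ induce the same law up to and including $s_\tau$. So the quantities

$$u\doteq\Pr(\tau\le H),\qquad J_0\doteq\mathbb E^\pi\Big[\sum_{h<\tau}r_h^*(s_h,a_h)+\widehat V_\tau(s_\tau)\Big]$$

do not depend on $\pi\in\Pi$. Moreover $\mathrm{Gap}(\pi)\le u$ on $\Pi$, and $\mathbb Eu\le2\varepsilon_E$ by (6).

Fix $\lambda\le1/8$ and put $\kappa=4\lambda u+2\Gamma_\lambda$. Apply Lemma A.3 with this $\tau$, with $W=\widehat V$, and with $c_h(s)=(r_h^*+\Delta_h)(s,\pi_h(s))$. The gaps vanish before $\tau$, and the expected reward from $\tau$ onward is at most $u$. Therefore

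$$|J_0-J(\pi)-g(\pi)|\le\kappa+\tfrac12g(\pi)\quad\text{for all }\pi\in\Pi.$$

A policy that is greedy for $\widehat Q$ has $g=0$, so its return is at least $J_0-\kappa$. The expert is optimal, so

$$J_0-\kappa\le J(\pi^E)\le J_0+\kappa-\tfrac12g(\pi^E).$$

It follows that

$$g(\pi^E)\le4\kappa,\qquad \mathrm{Gap}(\pi)\le2\kappa+\tfrac32g(\pi)\quad\text{for all }\pi\in\Pi.\tag{10}$$

**Step 3: conclusion.** Given $\mathcal D_B$ and the first set of expert tuples, $L(r^*)$ has mean $g(\pi^E)\le4\kappa$. Combining (8)–(10) with Lemmas A.2 and A.4 gives

$$\mathbb E[\mathrm{Gap}(\hat\pi)]\lesssim\mathbb E\kappa+\mathbb E\Gamma+\mathbb E\Xi\lesssim\lambda\varepsilon_E+\frac{\varepsilon_B\iota}\lambda+\frac{d_{\mathcal R}}N.$$

If $\varepsilon_B\iota\le\varepsilon_E$, take $\lambda=\frac18\sqrt{\varepsilon_B\iota/\varepsilon_E}$. Otherwise use $\mathbb E[\mathrm{Gap}(\hat\pi)]\le\mathbb Eu\le2\varepsilon_E$. This proves the first claim.

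If $\widehat T=T$, the left-hand side in Lemma A.3 is zero. The argument then holds with $\kappa=\Gamma=0$, which proves the second claim. ∎

### A.3 Proof of Corollary 4.1

The middle inequality is (2). The upper bound follows from Theorem 4.2 and $\mathrm{Gap}\le1$. The term $\Phi/\log^2(SH)$ follows from Theorem 4.1, since $\mathcal R_1\subseteq\mathcal R_{\rm all}$.

The remaining term comes from a missing-mass argument, as in Rajaraman et al. (2020). At each step $h\ge2$, draw the state afresh, independently of the past. Each of $S-1$ states has probability $w'=\min\{1/S,1/(2N)\}$, and the last state takes the rest. At every $(h,s)$, one of two fixed actions is chosen uniformly and independently. That action earns $1/H$, all others earn zero, and the expert plays it. Let $\rho^B$ be the occupancy of the uniform policy, so that (1) holds.

The dynamics and the diverse data are independent of the chosen actions. At each step $h\ge2$, each of the $S-1$ states starts no expert tuple with probability at least $1-Nw'\ge1/2$. At such a state, any policy computed from the data and $T$ errs with probability at least $1/2$. Its expected gap is therefore at least

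$$\frac{H-1}H\cdot\frac{(S-1)w'}4\gtrsim\min\{1,S/N\}.\qquad∎$$
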